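\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{expl}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\CC{\mathcal{C}}
\newcommand\HH{\mathcal{H}}
\newcommand\RR{\mathbb{R}}
\newcommand\dd{\mathbf{d}}
\newcommand\diag{\operatorname{diag}}

\title{Differentiability of the Fr\'echet function on closed manifolds
and a characterization of round spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a closed smooth Riemannian manifold of dimension $d\ge2$, we study the
largest order to which the Fr\'echet function of every bounded density has a
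Taylor expansion at a point~$p$. If the cut locus of $p$ has codimension $k$,
this order is at most $k$ and at least $\min\{k,\lfloor 2k/3\rfloor+2\}$.
Both bounds are attained for every $k$. It follows that (i)~Tran's fourth
order differentiability criterion for spheres is valid on a closed manifold
exactly when all cut loci have codimension at least~$4$, and the analogous
statement is true up to order $6$ and false from order $7$ on; (ii)~an order
above $d/2$ at a single point forces the manifold to be homeomorphic to a
sphere; and (iii)~the order equals $d$ at every point only on round spheres.
\end{abstract}

\noindent AMS 2020 Subject Classification: \emph{62R30, 53C22, 53C24}

\section{Introduction}

Central Limit Theorems for intrinsic means start from a Taylor expansion of the
Fr\'echet function at the mean. The classical theorems \cite{BP05,BL17} use an
expansion of order two, and the smeary theorems on spheres
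\cite{EH19,Elt22,Tra21} use one of order four. If the measure avoids a
neighborhood of the cut locus of the mean, as in \cite{Pal26}, expansions of all
orders exist. Otherwise they may fail, even at order two \cite{LH25}.

Tran \cite[Proposition 2.4]{Tra21} found a simple sufficient condition on the
round sphere $S^d$. If the density is bounded near the antipode of $p$, then the
Fr\'echet function is $j$ times differentiable near $p$ for $j\le\min\{4,d\}$.
The proof integrates explicit formulas for the derivatives of the squared
distance. For general compact manifolds there is a second order theory:
under technical conditions on the manifold, Hotz, Le and Wood \cite{HLW24} prove
a Central Limit Theorem for densities that are continuous near the cut locus,
with an extra term when the cut locus has codimension one. We know of no general
result of higher order that allows mass near the cut locus. The same singular
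derivatives are noted as an obstacle in \cite{JSS26}.

This paper determines how far Tran's condition extends. The number $d$ in that
condition turns out to be the codimension $k$ of the cut locus. On every closed
manifold, each point is the unique mean of a bounded density whose Fr\'echet
function has no expansion of order $k+1$ there (Theorem~\ref{t:obstruction}).
So the restriction $j\le d$ cannot be removed. Moreover, round spheres are the
only manifolds on which order $d$ is guaranteed at every point
(Theorem~\ref{t:sphere}).

In the other direction, a bounded density always gives an expansion of order
$\min\{k,\lfloor2k/3\rfloor+2\}$ (Theorem~\ref{t:expansion}). This needs no
symmetry or analyticity, and no hypothesis on the cut loci of nearby points. For
$k\le6$ the two bounds agree, which identifies all closed manifolds on which the
fourth order criterion holds (Corollary~\ref{c:six}). For $k\ge7$ the loss is
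real. It occurs for an explicit analytic metric on $S^{k+1}$, arbitrarily close
to the round one (Theorem~\ref{t:example}).

In place of explicit formulas, we write the squared distance as a minimum over
midpoints, a device familiar from heat kernel asymptotics \cite{BBN12}. We
rescale this function as Fefferman and Phong \cite{FP78} rescale nonnegative
functions, and we use the description of regular conjugate points due to Warner
\cite{War65}. The link between conjugate multiplicity and the dimension of the
cut locus comes from Itoh and Tanaka \cite{IT98}. One borderline case needs an
approximate form of Warner's argument (Section~\ref{s:integrability}).

All our results concern the class of bounded densities. Smoother densities can
do better. For $k\ge7$ we also leave open which values strictly between the two
bounds occur.

\section{Basic notations and principal results}

\subsection{Basic notations}

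Throughout, $M$ is a closed connected $C^\infty$ Riemannian manifold of
dimension $d\ge2$, with distance $\dd$ and volume measure $V$. Densities are
taken with respect to $V$. For a probability measure $\mu$ put
\[
\rho_y(x)=\rho(x,y)=\tfrac12\dd^2(x,y),\qquad F(x)=\int_M\rho_y(x)\,d\mu(y).
\]
The global minimizers of the \emph{Fr\'echet function} $F$ are the \emph{means}
of $\mu$.

A vector $v\in T_pM$ is \emph{minimizing} if $\dd(p,\exp_pv)=|v|$. For a unit
vector $\theta$, let $t_c(\theta)\theta$ be the longest minimizing vector in the
direction $\theta$. We call it a \emph{cut vector}. The cut locus $\CC_p$ is the
image of the cut vectors under $\exp_p$. Write $J(v)$ for the differential of
$\exp_p$ at $v$. The \emph{multiplicity} of $v$ is $\dim\ker J(v)$.

We use the following standard facts. The function $t_c$ is continuous and
$V(\CC_p)=0$. The endpoint of a cut vector of multiplicity zero is also the
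endpoint of another minimizing vector. The function $\rho$ is Lipschitz and
semiconcave on $M\times M$, and it is smooth off the closed set
$\{(x,y):y\in\CC_x\}$. By \cite{IT98}, the \emph{codimension}
\[
k(p)=d-\dim_{\mathrm{Hausdorff}}\CC_p
\]
is an integer between $1$ and $d$.

\begin{definition}
The function $F$ has an \emph{expansion of order $j$ at $p$} if
$F(\exp_px)=P(x)+o(|x|^j)$ for some polynomial $P$. Let $\omega(p)$ be the
supremum of the integers $j$ such that the Fr\'echet function of every bounded
density has an expansion of order $j$ at $p$.
\end{definition}

A function that is $j$ times differentiable at $p$ has such an expansion. Set
\[
j_*(k)=\min\{k,\lfloor2k/3\rfloor+2\}.
\]
Thus $j\le j_*(k)$ means that $j\le k$ and $3j\le2k+6$. In particular,
$j_*(k)=k$ exactly when $k\le6$.

\subsection{Main results}

\subsubsection{Differentiability of the Fr\'echet function}

\begin{theorem}\label{t:expansion}
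Suppose that $\mu$ has a bounded density on a neighborhood of $\CC_p$.
\begin{enumerate}
\item[(a)] If $j\le j_*(k(p))$, then $F$ has an expansion of order $j$ at $p$.
It is obtained by integrating the Taylor polynomial of $\rho_y$ at $p$ against
$\mu$.
\item[(b)] If $j\le j_*(k(x))$ for all $x$ near $p$, then $F$ is of class $C^j$
near $p$.
\item[(c)] If all cut vectors at $p$ have the same multiplicity, then the
conclusion of (a) holds for all $j\le k(p)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:obstruction}
Every $p\in M$ is the unique mean of a bounded density whose Fr\'echet function
has no expansion of order $k(p)+1$ at $p$.
\end{theorem}

Together these theorems give
\begin{equation}\label{e:bounds}
j_*(k(p))\le\omega(p)\le k(p).
\end{equation}

\begin{expl}\label{x:cross}
On a compact symmetric space of rank one, all cut vectors have the same
multiplicity, so the upper bound is attained. Hence $\omega=d$ on the round
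$S^d$. On the real, complex and quaternionic projective spaces and the Cayley
plane, $\omega$ equals $1$, $2$, $4$ and $8$, respectively. In particular, on
Kendall's planar shape spaces $\mathbb{CP}^n$ a bounded density does not
guarantee an expansion of order three, however large $n$ is.
\end{expl}

The lower bound in \eqref{e:bounds} is attained as well.

\begin{theorem}\label{t:example}
Let $k\ge2$ and $\varepsilon>0$. On
$S^{k+1}=\{(X,z)\in\RR^{k+1}\times\RR:|X|^2+z^2=1\}$ take the metric
\[
g=g_{\mathrm{round}}+\varepsilon z^2dz^2 .
\]
Then $k(x)\ge k$ for all $x$. At a point $p$ of the equator $\{z=0\}$ we have
$k(p)=k$ and $\omega(p)=j_*(k)$. Moreover, $p$ is the unique mean of a bounded
density whose Fr\'echet function has no expansion of order $j_*(k)+1$ at $p$.
\end{theorem}

The three theorems are proved in Section~\ref{s:behavior}.

\begin{corollary}\label{c:six}
For $1\le j\le6$ the following are equivalent.
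\begin{enumerate}
\item[(i)] For every $p$, the Fr\'echet function of every measure with a bounded
density near $\CC_p$ is of class $C^j$ near $p$.
\item[(ii)] The Fr\'echet function of every bounded density with a unique mean
has an expansion of order $j$ at that mean.
\item[(iii)] Every cut locus in $M$ has codimension at least $j$.
\end{enumerate}
For each $j\ge7$ there is a manifold that satisfies (iii) but neither (i) nor
(ii).
\end{corollary}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by
Theorem~\ref{t:obstruction}. If $j\le6$ and $k\ge j$, then $j\le j_*(k)$, so
(iii) implies (i) by Theorem~\ref{t:expansion}(b). For $j\ge7$ use
Theorem~\ref{t:example} with $k=j$.
\end{proof}

\subsubsection{Sphere theorems}

\begin{theorem}\label{t:sphere}
\begin{enumerate}
\item[(a)] If $\omega(p)\ge j$ at one point, then $M$ is $(j-1)$-connected. If
$\omega(p)>d/2$ at one point, then $M$ is homeomorphic to $S^d$.
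\item[(b)] We have $\omega(p)\le d$, with equality if and only if $\CC_p$ is a
point. Equality holds at every $p$ if and only if $M$ is isometric to a round
sphere of some radius.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $1\le i<k(p)$. A smooth map $S^i\to M$ extends to a submersion
$\Psi:S^i\times B\to M$, where $B$ is a ball of parameters. The set
$\Psi^{-1}(\CC_p)$ has Hausdorff dimension at most $i+\dim B-k(p)<\dim B$. So
some map $\Psi(\cdot,b)$ takes its values in the contractible set
$M\setminus\CC_p$, and $\pi_i(M)=0$. The first claim now follows from
\eqref{e:bounds}. If $\omega(p)>d/2$, then $M$ is
$\lfloor d/2\rfloor$-connected. It is a homotopy sphere by Poincar\'e duality,
and hence a topological sphere by the theorems of Smale, Freedman and Perelman.

(b) The set $\CC_p$ is connected, so $k(p)=d$ exactly when it is a point. In
that case all cut vectors have multiplicity $d-1$. The first claim follows from
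\eqref{e:bounds} and Theorem~\ref{t:expansion}(c). The second follows from the
Wiedersehen theorem of Green, Berger, Kazdan, Weinstein and Yang
\cite{Bes78,Yan80}: a closed manifold in which the cut locus of every point is a
single point is a round sphere.
\end{proof}

The projective planes in Example~\ref{x:cross} have $\omega=d/2$, so the strict
inequality in (a) is needed.

\section{Derivative bounds for the squared distance function}

Fix $p$ and put $k=k(p)$. We identify points $x$ near $p$ with their normal
coordinates. Constants $c,C>0$ may depend on $M$ and on the orders of
differentiation involved, but not on $p$. For a minimizing vector
$v=|v|\theta\ne0$, let
\[
s=s(v)=t_c(\theta)-|v|
\]
be the time left before the cut point. We also view $s$ as a function of
$y=\exp_pv$.

\subsection{The squared distance function and midpoints}

Let $\Phi(x,y,u)=\dd^2(x,u)+\dd^2(u,y)$. Then $\rho(x,y)=\min_u\Phi(x,y,u)$. The
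minimizers, which we call the \emph{midpoints} of $x$ and $y$, are the midpoints
of the minimizing geodesics from $x$ to $y$. A midpoint lies in neither $\CC_x$
nor $\CC_y$. By compactness there is $r_0>0$, smaller than half the injectivity
radius, such that $\Phi$ is smooth with uniformly bounded derivatives as long as
each variable stays within $2r_0$ of such a triple.

For $v$ close to a minimizing vector, $\Phi_u$ vanishes at
$(p,\exp_pv,\exp_p(v/2))$. Let $A(v)$ be the Hessian $\Phi_{uu}$ at this triple.
Differentiation in $v$ gives
\[
\Phi_{uy}\,J(v)+\tfrac12A(v)\,J(v/2)=0 .
\]
The maps $\Phi_{uy}=-2\,d(\log_u)_y$ and $J(v/2)$ have uniformly bounded
inverses. Hence, for minimizing $v$, the singular values of $J(v)$ are
comparable to the eigenvalues of $A(v)\ge0$, and $\ker A(v)=J(v/2)\ker J(v)$.

\begin{lemma}\label{l:mid}
Let $v\neq0$ be minimizing. Put $y=\exp_pv$, $u_0=\exp_p(v/2)$ and
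$\phi(u)=\Phi(p,y,u)-\rho(p,y)$.
\begin{enumerate}
\item[(a)] $\phi(u)\ge cs\,\dd^2(u,u_0)$ for all $u\in M$. In particular,
$A(v)\ge cs$.
\item[(b)] If $s>0$, $|x|\le r_0$ and $u$ is a midpoint of $x$ and $y$, then
\[
\dd(u,u_0)\le\frac{C|x|}{s},\qquad \phi(u)\le\frac{C|x|^2}{s},\qquad
|\rho_y(x)-\rho_y(p)+\langle v,x\rangle|\le\frac{C|x|^2}{s}.
\]
\item[(c)] In coordinates,
$|\phi'''(u_0)(w,w,w)|\le C\,A(v)(w,w)^{1/2}|w|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $s>0$. Prolong the geodesic beyond $y$ by a small fixed multiple of
$s$, to a point $y_*$. Then $\dd(p,\cdot)\ge\dd(p,y_*)-\dd(y_*,\cdot)$, with
equality at $y$. The Hessian of $\dd(y_*,\cdot)$ is $O(1/s)$ within distance
$cs$ of $y$. With $\xi_0=\log_yu_0$, this gives
\[
\rho(p,\exp_yw)\ge\rho(p,y)-2\langle\xi_0,w\rangle-C|w|^2/s
\qquad(|w|\le cs).
\]
If $\xi$ is a minimizing vector from $y$ to $u$, semiconcavity gives
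\[
\rho(p,\exp_yw)\le\Phi(p,\exp_yw,u)\le\Phi(p,y,u)-2\langle\xi,w\rangle+C|w|^2 .
\]
So $\phi(u)\ge2\langle\xi-\xi_0,w\rangle-C|w|^2/s$. Take $w=c's(\xi-\xi_0)$ with
$c'$ small, and use $\dd(u,u_0)\le C|\xi-\xi_0|$.

(b) The mixed difference
\[
\Phi(x,y,u_0)-\Phi(x,y,u)+\Phi(p,y,u)-\Phi(p,y,u_0)
=\big[\Phi(x,y,u_0)-\rho_y(x)\big]+\phi(u)
\]
is at most $C|x|\,\dd(u,u_0)$. This follows from smoothness if
$\dd(u,u_0)\le r_0$, and from the Lipschitz bound in $x$ otherwise. Both terms
on the right are nonnegative. So (a) yields the first estimate, and then both
terms are at most $C|x|^2/s$. Finally,
$\Phi(x,y,u_0)=\rho_y(p)-\langle v,x\rangle+O(|x|^2)$.

(c) Let $|w|=1$ and $a=A(v)(w,w)$. Since $\phi(u_0\pm tw)\ge0$, Taylor's formula
gives $|\phi'''(u_0)(w,w,w)|\le3a/t+Ct$ for $0<t\le c$. Take $t=c'\sqrt a$, or
let $t\to0$ if $a=0$.
\end{proof}

The next lemma follows \cite{War65,IT98}. We prove it in the form that we need.

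\begin{lemma}\label{l:structure}
The least multiplicity of a cut vector at $p$ is $k-1$. The points joined to $p$
by more than one minimizing geodesic form a set of positive
$\HH^{d-k}$-measure. If $k\ge2$, each cut vector of multiplicity $k-1$ lies on a
$(k-1)$-dimensional submanifold of cut vectors on which $\exp_p$ is constant.
\end{lemma}

\begin{proof}
Let $v$ be a cut vector of least multiplicity $m$. Nearby cut vectors also have
multiplicity $m$. If $m=0$, then $\exp_p$ is a diffeomorphism near $v$. The
nearby cut vectors project radially onto an open part of the unit sphere, so
their image has positive $\HH^{d-1}$-measure. Each point of this image has two
minimizing geodesics, and $k=1$.

Let $m\ge1$. The sum $S$ of the $m$ smallest eigenvalues of $A$ is smooth near
$v$ and vanishes on cut vectors. Its radial derivative is nonzero by
Lemma~\ref{l:mid}(a). So near $v$ the cut vectors form the smooth hypersurface
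$\Sigma=\{S=0\}$. At a point $v'\in\Sigma$, take $w\in\ker J(v')$. The
derivative of $A$ along $w$ is $\Phi_{uuu}(w',\cdot,\cdot)$, where
$w'=\frac12J(v'/2)w\in\ker A$. By Lemma~\ref{l:mid}(c) and polarization, this
form vanishes on $\ker A$. Its trace on $\ker A$ is $dS(w)$, so $w$ is tangent
to $\Sigma$.

Thus $\exp_p|_\Sigma$ has constant rank $d-1-m$. Locally its fibers are
submanifolds of dimension $m$, and its image is a submanifold of dimension
$d-1-m$. At the remaining cut vectors, $J$ has rank at most $d-1-m$. For a
$C^\infty$ map, the image of the points of rank at most $r$ has Hausdorff
dimension at most $r$ \cite[3.4.3]{Fed69}. Hence $k=m+1$, and all claims follow.
\end{proof}

\subsection{Higher order derivatives near the cut locus}

For the rest of this section let $2\le j\le k$. For $y\notin\CC_p$, let $T_y$ be
the Taylor polynomial of $\rho_y$ at $p$ of degree $j-1$, and put
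\[
W(y)=\sup_{0<|x|\le r_0}|x|^{-j}\,|\rho_y(x)-T_y(x)| .
\]
The derivatives of $\rho_y$ at $p$ up to order $j$ are bounded by $C(1+W(y))$.
For each $h>0$, compactness shows that $W$ is bounded on $\{s\ge h\}$, uniformly
in $p$.

\begin{lemma}\label{l:remainder}
Let $0<r\le1\le B$. Suppose that $\rho_y$ is smooth on $\{|x|\le sr\}$ and that
$|\nabla^n\rho_y|\le Bs^{1-n}r^{2-n}$ there for $2\le n\le j$. Then
$W(y)\le CBs^{1-j}r^{2-j}$.
\end{lemma}

\begin{proof}
For $|x|\le sr$ use Taylor's theorem. For $|x|\ge sr$, Lemma~\ref{l:mid}(b)
gives $|\rho_y(x)-T_y(x)|\le CBsr^2\sum_{n=2}^j(|x|/sr)^n$, and the term $n=j$
is the largest.
\end{proof}

Given $v=|v|\theta$, let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $A$
at the cut vector $t_c(\theta)\theta$. By Lemma~\ref{l:structure},
$\sigma_1=\dots=\sigma_{k-1}=0$. Set $\tau=s+\sigma_k$.

\begin{proposition}\label{p:pointwise}
There is $s_0>0$ with the following property. If $0<s(v)\le s_0$ and
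$y=\exp_pv$, then the singular values of $J(v)$ are comparable to the numbers
$s+\sigma_i$, and
\[
W(y)\le Cs^{1-j}\tau^{1-j/2}.
\]
\end{proposition}

\begin{proof}
Let $y_0=y$ and $u_0$ be the endpoint and midpoint determined by $v$. Let $y_1$
and $u_1$ be those determined by the cut vector $t_c(\theta)\theta$. In normal
coordinates at $u_1$, put
\[
\phi_i(w)=\Phi(p,y_i,u_i+w)-\rho(p,y_i),\qquad A_i=\phi_i''(0)\qquad(i=0,1).
\]
We may assume that $A_1=\diag(\sigma_1,\dots,\sigma_d)$. Both functions are
nonnegative and vanish at $0$, and each derivative of $\phi_0-\phi_1$ is $O(s)$.
Since also $A_0\ge cs$, we obtain
\begin{equation}\label{e:compare}
c(A_1+s)\le A_0\le C(A_1+s).
\end{equation}
This proves the first claim.

\emph{Rescaling.} Put
\[
\kappa=s/\tau\le1,\qquad D=\diag\big(\tau(\tau+\sigma_i)^{-1/2}\big),\qquad
\psi(q)=\tau^{-2}\phi_1(Dq).
\]
The entries of $D$ are at most $\sqrt\tau$, so the derivatives of $\psi$ of
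order four and higher are bounded. The Hessian of $\psi$ at $0$ is
$\diag(\sigma_i/(\tau+\sigma_i))$. Polarizing Lemma~\ref{l:mid}(c) on the span
of the first $l$ axes gives
$|\partial_i\partial_{i'}\partial_l\phi_1(0)|\le C\sqrt{\sigma_l}$ for
$i,i'\le l$. So the third derivatives of $\psi$ at $0$ are bounded too. Hence
all derivatives of $\psi$ are bounded on a ball of fixed radius.

Write $x=s\sqrt\tau\,\zeta$ and $u=u_0+Dq$. After multiplication by
$\tau^{-2}D$, the equation $\Phi_u(x,y,u)=0$ becomes
\begin{equation}\label{e:critical}
\nabla\psi(q)+\kappa E(\zeta,q)=0,
\end{equation}
where
\[
E=\frac{D}{s\tau}\Big[\nabla(\phi_0-\phi_1)(Dq)+\Phi_u(x,y,u)-\Phi_u(p,y,u)\Big].
\]
The bracket vanishes at the origin, and its derivatives in $(\zeta,q)$ are
$O(s\sqrt\tau)$. So $E(0,0)=0$, and $E$ has bounded derivatives. By
\eqref{e:compare}, the Jacobian determinant of \eqref{e:critical} in $q$ at the
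origin is
\begin{equation}\label{e:det}
\det(\tau^{-2}DA_0D)\ge c\prod_i\frac{s+\sigma_i}{\tau+\sigma_i}
\ge c\kappa^{k-1}.
\end{equation}

\emph{Locating the midpoints.} Let $|\zeta|\le c$, and let $u_0+w$ be any
midpoint of $x$ and $y$. Lemma~\ref{l:mid}(b) gives $|w|\le C\sqrt\tau|\zeta|$
and
\[
\phi_1(w)\le\phi_0(w)+Cs|w|^2\le Cs\tau|\zeta|^2.
\]
Lemma~\ref{l:mid}(c) gives $\phi_1(w)\ge\frac14A_1(w,w)-C|w|^4$. Therefore
$q=D^{-1}w$ satisfies
\begin{equation}\label{e:locate}
|q|^2=\tau^{-2}\big(\tau|w|^2+A_1(w,w)\big)\le C|\zeta|^2 .
\end{equation}

\emph{Solving for the midpoint.} We claim that for $|\zeta|\le c$ the midpoint
is unique, and that $q$ is a smooth function of $\zeta$ with bounded
derivatives. If $\sigma_k\le s$, then $\kappa\ge1/2$. The claim then follows
from \eqref{e:det}, \eqref{e:locate} and the implicit function theorem.

Let $\sigma_k>s$, and write $q=(a,q')\in\RR^{k-1}\times\RR^{d-k+1}$. Now
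$\psi_{q'q'}(0)\ge1/3$. So in a box of fixed size we have $\psi_{q'q'}\ge1/4$,
and $\{\psi_{q'}=0\}$ is a connected graph $q'=\Gamma(a)$, where $\Gamma$ has
bounded derivatives. Every zero of $\psi$ in the box is a minimum, so it lies on
the graph. It also corresponds to a cut vector ending at $y_1$, of multiplicity
at most $k-1$. By Lemma~\ref{l:structure}, it lies on a $(k-1)$-dimensional
manifold of zeros. The zeros thus form a nonempty, open and closed subset of the
graph. Hence $\psi$ and $\nabla\psi$ vanish on the whole graph.

Substitute $q=(a,\Gamma(a)+\kappa b)$ in \eqref{e:critical} and divide by
$\kappa$. The result is
\[
\int_0^1\partial_{q'}\nabla\psi\big(a,\Gamma(a)+t\kappa b\big)\,b\,dt
+E\big(\zeta,a,\Gamma(a)+\kappa b\big)=0 .
\]
The left side has bounded derivatives. By \eqref{e:det}, its Jacobian
determinant in $(a,b)$ at the origin is at least
$\kappa^{-d}\cdot c\kappa^{k-1}\cdot\kappa^{d-k+1}=c$. For a midpoint,
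\eqref{e:critical} and \eqref{e:locate} give
$\kappa|b|/4\le|\psi_{q'}(q)|\le C\kappa|\zeta|$, so $|a|+|b|\le C|\zeta|$. The
implicit function theorem proves the claim in this case as well.

In the original variables, the midpoint $u(x)$ satisfies
$|\nabla^nu|\le C\sqrt\tau(s\sqrt\tau)^{-n}$ for $n\ge1$ and
$|x|\le cs\sqrt\tau$. Since $\nabla\rho_y(x)=\Phi_x(x,y,u(x))$, the chain rule
gives $|\nabla^n\rho_y|\le Cs^{1-n}\tau^{1-n/2}$ for $n\ge2$. Apply
Lemma~\ref{l:remainder} with $r=c\sqrt\tau$.
\end{proof}

\subsection{Integrability of the remainder}\label{s:integrability}

Proposition~\ref{p:pointwise} already shows that $W$ is integrable when
$3j<2k+6$. In the case of equality, which includes $j=k=6$, it misses by a
logarithm. To close this gap we use the fact that a smooth function is nearly
flat at most points where it is small.

\begin{lemma}\label{l:flat}
Let $\alpha,\beta>0$, and let $f$ be smooth on an interval of length at most
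$1$, with $|f^{(21)}|\le Q$. Then $\{|f|\le\alpha,\ |f'|\ge\beta\}$ has measure
at most $C\big(1+(Q/\beta)^{1/20}\big)\alpha/\beta$.
\end{lemma}

\begin{proof}
Cut the interval into at most $1+(4Q/\beta)^{1/20}$ pieces, on each of which
$f'$ is within $\beta/4$ of a polynomial $P$ of degree at most $19$. In each
piece the set lies in $\{|P|\ge3\beta/4\}$, a union of at most $40$ intervals.
On each of these $|f'|\ge\beta/2$, so the part where $|f|\le\alpha$ has length
at most $4\alpha/\beta$.
\end{proof}

\begin{proposition}\label{p:integral}
If $2\le j\le j_*(k)$, there is $\gamma>0$ such that
$\int_{\{0<s\le h\}}W\,dV\le Ch^\gamma$ for all small $h$, uniformly in $p$.
\end{proposition}

\begin{proof}
By dyadic summation, it suffices to bound the integral of $W|\det J|$ over the
shell $\{h\le s\le2h\}\subset T_pM$, whose volume is $O(h)$.
Proposition~\ref{p:pointwise} gives
\begin{equation}\label{e:integrand}
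W|\det J|\le Cs^{k-j}\tau^{2-j/2}\prod_{i>k}(s+\sigma_i).
\end{equation}
This is bounded if $j\le4$. It is also bounded if $k=d$, since $\sigma_d\ge c$
by the Gauss lemma. So assume $5\le j\le k<d$, and put $\tau'=s+\sigma_{k+1}$.
Because $3j\le2k+6$,
\begin{equation}\label{e:crude}
W|\det J|\le Cs^{-1}(s/\tau)^{1/2}\tau' .
\end{equation}
Let $\delta>0$ be a small number, fixed at the end. Let $\Omega$ be the part of
the shell where $\tau\le h^{1-\delta}$ and $\tau'\ge h^\delta$. By
\eqref{e:crude}, the rest of the shell contributes $O(h^{\delta/2})$.

Write $X\lessapprox Y$ if $X\le Ch^{-C\delta}Y$, with $C$ independent of $h$,
$\delta$ and $p$. Call a map \emph{tame} if each of its derivatives is
$\lessapprox1$; only finitely many orders will be used. The inverse and implicit
function theorems hold for tame maps. If the relevant differential has an
inverse of norm $\lessapprox1$ at a point, they give tame solutions, unique on
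balls of radius $\gtrapprox1$. We take $\delta$ small first, and then $h$.

\emph{Step 1: coordinates.} Fix $v_0\in\Omega$. The map $J(v_0)$ has $k$
singular values $\lessapprox h$, and the others are $\gtrapprox1$. Use its
singular value decomposition to choose linear coordinates $v=(a,a')$ and normal
coordinates $y=(y',b)$, with $a,y'\in\RR^k$. Trivialize $TM$ near $p$. On a ball
of radius $\gtrapprox1$ about $(p,v_0)$, the functions $x$, $a$ and
$b=b(\exp_xv)$ are coordinates. The change of coordinates and its inverse are
tame, and
\[
\exp_xv=(e(x,a,b),b)
\]
with $e$ tame. Let $N=\partial e/\partial a$ at $x=p$. It is a $k\times k$
matrix function of $v$. The matrices $J$ and $\diag(N,I)$ differ by factors
which, with their inverses, are $\lessapprox1$. Hence $\|N\|\lessapprox h$ on
$\Omega$. By Lemma~\ref{l:mid}(a), $\|N^{-1}\|\lessapprox1/s$ at minimizing
vectors with $s>0$.

\emph{Step 2: division.} Let $\partial_r$ be the radial derivative in $T_pM$.
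Move inward from $v_0$ by $\sqrt h$. There the least singular value of $N$ is
$\gtrapprox\sqrt h$, while $\|N+\sqrt h\,\partial_rN(v_0)\|\lessapprox h$. Thus
$\|(\partial_rN(v_0))^{-1}\|\lessapprox1$. Choose an entry $\nu$ of $N$ with
$|\partial_r\nu(v_0)|\gtrapprox1$. Then $\nu$ and $\theta=v/|v|$ are tame
coordinates on a box of size $\gtrapprox1$ about $v_0$. This box contains a
slice $\nu=0$, since $|\nu(v_0)|\lessapprox h$. Write
\[
N=N_0(\theta)+\nu N_1,\qquad
N_1(\nu,\theta)=\int_0^1\partial_\nu N(t\nu,\theta)\,dt .
\]
We have $\partial_\nu N=\partial_rN/\partial_r\nu$. So
$\|N_1^{-1}\|\lessapprox1$ on a smaller box, still of size $\gtrapprox1$. The
set $\Omega$ is covered by the middle halves of $\lessapprox1$ such boxes, and
we work in one of them.

\emph{Step 3: exceptional directions.} On $\Omega$ we have
$\|N_0\|\lessapprox h$, so $\|N_0\|\le h^{0.9}$. Apply Lemma~\ref{l:flat} along
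coordinate lines, first to the entries of $N_0$ with
$(\alpha,\beta)=(h^{0.9},h^{0.8})$, and then to their first derivatives with
$(\alpha,\beta)=(h^{0.8},h^{0.7})$. This gives a set of directions $\theta$ of
measure $\lessapprox h^{0.06}$, outside of which the first and second
derivatives of $N_0$ are at most $h^{0.7}$ at points of $\Omega$. By
\eqref{e:crude}, the exceptional directions contribute $\lessapprox h^{0.06}$.
From now on let $v\in\Omega$ have a direction that is not exceptional.

\emph{Step 4: near flatness in $a$.} Let $\partial_i=\partial/\partial a_i$, and
denote columns by superscripts. The identity $\partial_iN^l=\partial_lN^i$ reads
\[
(\partial_i\nu)N_1^l-(\partial_l\nu)N_1^i
=\nu\,(\partial_lN_1^i-\partial_iN_1^l)+\partial_lN_0^i-\partial_iN_0^l .
\]
Choose $l\ne i$, multiply by $N_1^{-1}$ and take the $l$th component. This
expresses $\partial_i\nu$ throughout the box as a linear combination, with tame
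coefficients, of $\nu$ and the first derivatives of $N_0$. Evaluate this
expression at $v$, and then differentiate it once and evaluate again. We find
that the first and second $a$-derivatives of $\nu$ at $v$ are
$\lessapprox h^{0.7}$. The same then holds for $N$.

\emph{Step 5: a larger ball of smoothness.} Let $(a,b)$ be the coordinates of
$v$, let $y=\exp_pv$, and put
\[
G(\zeta,\alpha)=h^{-4/3}\big[e(h^{4/3}\zeta,\,a+h^{1/3}\alpha,\,b)-e(0,a,b)\big].
\]
On the unit ball, the derivatives of $G$ that involve $\zeta$, or have order at
least four, are $\lessapprox1$. At the origin, the remaining derivatives are
$N/h$, $h^{-2/3}\partial_aN$ and $h^{-1/3}\partial_a^2N$, which are
$\lessapprox1$ by Steps 1 and 4. So $G$ is tame, and
$\|G_\alpha(0,0)^{-1}\|\lessapprox1$.

Let $x=h^{4/3}\zeta$. By Lemma~\ref{l:mid}(b), every minimizing vector $v'$ from
$x$ to $y$ satisfies $|v'-v|\le C|x|/h$. It therefore gives a solution of $G=0$
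with $|\alpha|\le C|\zeta|$. For $\zeta$ in a ball of radius $\gtrapprox1$, this
solution is unique and tame. Since $\nabla\rho_y(x)=-v'$, we get
$|\nabla^n\rho_y|\lessapprox h^{1/3}h^{-4(n-1)/3}$ there for $2\le n\le j$.
Lemma~\ref{l:remainder} now gives
\[
W(y)\lessapprox h^{1-j+(2-j)/3}.
\]
Also $|\det J(v)|\lessapprox h^k$. The contribution of these $v$ is therefore
$\lessapprox h^{k+(8-4j)/3}\le h^{(j-2)/6}\le h^{1/2}$.

In total, the shell contributes at most $C(h^{\delta/2}+h^{0.06-C\delta})$. It
remains to fix $\delta$ small enough.
\end{proof}

\section{Behavior of the Fr\'echet function}\label{s:behavior}

\subsection{Existence of expansions}

\begin{proof}[Proof of Theorem~\ref{t:expansion}]
The part of $\mu$ outside a neighborhood of $\CC_p$ contributes a function that
is smooth near $p$. So we may assume that $\mu$ is a finite measure with a
bounded density. Define $W$ for $j=1$ by the same formula as before; it is then
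bounded, because $\rho$ is Lipschitz.

In case (a), $W$ is integrable by Proposition~\ref{p:integral}. In case (c) with
$j\ge2$, compactness bounds $\sigma_k$ from below on the cut vectors at $p$, so
$W$ is integrable by \eqref{e:integrand}. Let $P_y$ be the Taylor polynomial of
$\rho_y$ at $p$ of degree $j$. For $y\notin\CC_p$, the quotient
\begin{equation}\label{e:quotient}
|x|^{-j}\big(\rho_y(x)-P_y(x)\big)
\end{equation}
tends to $0$ as $x\to0$. This quotient and the coefficients of $P_y$ are bounded
by $C(1+W(y))$. Dominated convergence proves (a) and (c).

In case (b), Proposition~\ref{p:integral} shows that the functions $W$ belonging
to base points near $p$ are uniformly integrable. Let the base points $p_n$ tend
to a point $p'$ near $p$, and let $x_n\to0$. For $y\notin\CC_{p'}$ the
coefficients of $P_y$ converge, and \eqref{e:quotient} tends to $0$. By Vitali's
theorem the same holds after integration. So near $p$ the expansions of $F$ have
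continuous coefficients and a locally uniform remainder. By the converse of
Taylor's theorem \cite[\S2]{AR67}, such a function is of class $C^j$.
\end{proof}

\subsection{Bounded densities without expansions}

For a bounded function $f$ write $F_f=\int\rho_y\,f(y)\,dV(y)$. The first lemma
will let us place the mean at $p$.

\begin{lemma}\label{l:lipschitz}
If $f$ is bounded, then $\nabla F_f$ is Lipschitz.
\end{lemma}

\begin{proof}
Work in a product $B\times B'$ of small coordinate balls. By semiconcavity, the
second derivatives of $\rho$ are measures. Almost everywhere, the geodesic flow
expresses $\partial_x\rho$ as a Lipschitz function of $(y,\partial_y\rho)$.
Taking difference quotients in $x$ and then in $y$, we obtain the inequalities
of measures
\[
|\partial_x^2\rho|\le C|\partial_x\partial_y\rho|
\le C'\big(dx\,dy+|\partial_y^2\rho|\big).
\]
The functions $\rho(x,\cdot)$ are uniformly Lipschitz and semiconcave, so their
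Hessians have uniformly bounded mass on $B'$. Hence
$|\partial_x^2\rho|(U\times B')\le C|U|$ for every Borel set $U\subset B$. It
follows that the distributional Hessian of $F_f$ is bounded by
$C\|f\|_\infty$. This is immediate for continuous $f$, and it extends to bounded
$f$ by approximation.
\end{proof}

A divided difference $L$ of order $j$ is a linear combination of evaluations at
$j+1$ points that annihilates the polynomials of degree less than $j$. If a
function is not a polynomial, some such $L$ does not annihilate it.

\begin{lemma}\label{l:test}
Let $x(t)$ be a smooth curve with $x(0)=p$, let $L$ be a divided difference of
order $j$, and put $K_t(y)=t^{-j}L[a\mapsto\rho(x(ta),y)]$. Suppose that there
are Borel sets $E_t$ with
\[
\lim_{t\downarrow0}V(E_t)=0,\qquad
\liminf_{t\downarrow0}\int_{E_t}|K_t|\,dV>0 .
\]
Then $p$ is the unique mean of a bounded density whose Fr\'echet function has no
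expansion of order $j$ at $p$.
\end{lemma}

\begin{proof}
Fix $t_n\downarrow0$. If $F_{1_E}$ has an expansion of order $j$ at $p$, then
$\int_EK_{t_n}\,dV$ converges. If this held for all Borel sets $E$, the
Vitali--Hahn--Saks theorem would give $\sup_n\int_E|K_{t_n}|\,dV\to0$ as
$V(E)\to0$, contrary to the hypothesis. So some $F_{1_E}$ has no such expansion.

Choose a bounded $f_1\ge0$, supported near $p$, with
$\int\log_py\,(1_E+f_1)(y)\,dV(y)=0$. Then $F_{1_E+f_1}$ has zero gradient at
$p$. By Lemma~\ref{l:lipschitz}, it differs from its value at $p$ by
$O(\dd^2(p,\cdot))$.

Let $f_0$ be the density of the image under $\exp_p$ of the uniform law on a
small ball about $0$. Then $\nabla F_{f_0}(p)=0$. As the ball shrinks, $F_{f_0}$
tends to $\rho_p$, uniformly on $M$ and in $C^2$ near $p$. So for a small enough
ball, $F_{f_0}-F_{f_0}(p)\ge c\,\dd^2(p,\cdot)$ on $M$.

For small $\eta>0$, the normalization of $f_0+\eta(1_E+f_1)$ thus has unique
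mean $p$. Its Fr\'echet function has no expansion of order $j$, since $F_{f_0}$
and $F_{f_1}$ are smooth near $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:obstruction}]
Let $k=k(p)$ and $j=k+1$. For $e\in T_pM$, the first variation formula gives
\[
\rho(\exp_p(te),y)=\rho(p,y)-\max_v\langle v,te\rangle+o(t)
=\rho(p,y)+\alpha(y)t-\beta(y)|t|+o(t).
\]
Here $v$ runs over the minimizing vectors from $p$ to $y$, and $2\beta(y)$ is
the oscillation of $\langle v,e\rangle$ over them. By
Lemma~\ref{l:structure}, we can choose $e$ from a basis of $T_pM$ so that
$\{\beta>0\}$ has positive $\HH^{d-k}$-measure.

Take $x(t)=\exp_p(te)$, and choose $L$ with $L[|a|]\ne0$. Then
$t^kK_t(y)\to-\beta(y)L[|a|]$. Hence there are an integer $n$ and a set
$Q\subset\CC_p$ of positive $\HH^{d-k}$-measure on which $|K_t|\ge t^{-k}/n$ for
all $t<1/n$. The function $K_t$ is $Ct^{-k-1}$-Lipschitz. So, for a small
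$c_1>0$, we have $|K_t|\ge t^{-k}/2n$ on the $c_1t$-neighborhood $E_t$ of $Q$.

Since $Q$ has positive Hausdorff content, a maximal $c_1t$-separated subset of
$Q$ has at least $c_2t^{k-d}$ points. Therefore $V(E_t)\ge c_3t^k$. Also
$V(E_t)\to0$, because $\CC_p$ is compact and null. Now apply
Lemma~\ref{l:test}.
\end{proof}

\subsection{Loss of derivatives on a nearly round sphere}

\begin{proof}[Proof of Theorem~\ref{t:example}]
\emph{The cut loci.} Write $g=dr^2+R(r)^2g_{S^k}$, where $R=|X|=\sqrt{1-z^2}$
and $dr^2=((1-z^2)^{-1}+\varepsilon z^2)\,dz^2$. The tangential and radial
curvatures are
\[
K_\perp=\frac{1-R'^2}{R^2}
=\Big(1-\frac{\varepsilon z^4}{1+\varepsilon z^2}\Big)^{-1},\qquad
K=-\frac{R''}{R}=K_\perp+\frac R2\,\frac{dK_\perp}{dR}.
\]
Since $K_\perp$ increases with $z^2=1-R^2$, we have $K\le K_\perp$. On the
equator, $K=1$.

The cut locus of a pole is the other pole. Let $x=(X_0,z_0)$ with $X_0\neq0$.
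Each geodesic from $x$ stays in a totally geodesic surface, obtained by
restricting $X$ to a plane through $X_0$. This surface has metric
$dr^2+R^2d\vartheta^2$ and curvature $K$, and we put $\vartheta=0$ at $x$.

Along a unit speed geodesic that is not a meridian, we may take
$R^2\dot\vartheta$ to be a positive constant. The geodesic equations show that
$Y=R\sin\vartheta$ satisfies
\[
\ddot Y+\big(K\dot r^2+K_\perp R^2\dot\vartheta^2\big)Y=0 .
\]
The coefficient is at least $K$. By Sturm comparison, the geodesic has no
conjugate point within the surface while $0<\vartheta<\pi$. The Jacobi fields
normal to the surface that vanish at $x$ come from rotations fixing $x$, and
their length is proportional to $|Y|$. So the first conjugate point occurs
exactly at $\vartheta=\pi$.

Let $y=(X_1,z_1)$, where the angle $\vartheta_1$ between $X_0$ and $X_1$ lies in
$(0,\pi)$. A minimizing geodesic from $x$ to $y$ lies in the surface determined
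by $X_0$ and $X_1$. It does not pass a conjugate point, so along it $\vartheta$
increases from $0$ to $\vartheta_1$. The value of $r$ at
$\vartheta=\vartheta_1$ is a smooth function of the initial angle with the
meridian, which ranges over $(0,\pi)$. This function has no critical point,
since there is no conjugate point, and so it is injective. The minimizing
geodesic is therefore unique and not conjugate, which means that
$y\notin\CC_x$. Thus $\CC_x$ lies in the circle $\{X\in\RR X_0\}$, and
$k(x)\ge k$.

Let $p$ be on the equator. Since $g\ge g_{\mathrm{round}}$, the minimizing
geodesics from $p$ to $-p$ are the great semicircles with $z\dot z\equiv0$, that
is, those in the equator. So $-p\in\CC_p$, and the meridian from $p$ has a
different cut point. Being connected, $\CC_p$ has dimension one, and $k(p)=k$.

\emph{The distance near $(p,-p)$.} In one of the surfaces above, let
$\ell(z,\xi,\varphi)$ be the distance between points of heights $z$ and $\xi$
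whose angles differ by $(\pi-\varphi)/2$. This function is smooth near the
origin. Put $(z,\xi,\varphi)=(\lambda^3a,\lambda\eta,\lambda^2b)$, and let
$\lambda\downarrow0$. The corresponding round distance $\ell_0$ satisfies
$\cos\ell_0=z\xi+\sqrt{(1-z^2)(1-\xi^2)}\,\sin(\varphi/2)$, so
\[
\ell_0=\frac{\pi-\varphi}2-z\xi+\frac{\varphi\xi^2}4+O(\lambda^6).
\]
Both metrics have curvature $1$ along the equator. Hence the height along either
connecting geodesic, divided by $\lambda$, converges in $C^1$ to the Jacobi
field $\eta\sin t$, $0\le t\le\pi/2$. On either curve, the $g$-length exceeds
the round length by
\[
\frac\varepsilon2\lambda^4\eta^4\int_0^{\pi/2}\sin^2t\cos^2t\,dt+o(\lambda^4)
=\frac{\varepsilon\pi}{32}\xi^4+o(\lambda^4).
\]
Testing each metric on the geodesic of the other gives
$\ell=\ell_0+\varepsilon\pi\xi^4/32+o(\lambda^4)$. Give $z,\xi,\varphi$ the
weights $3,1,2$. We have then found all Taylor terms of $\ell$ of weight at most
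four, so the error is $O\big((|z|^{1/3}+|\xi|+|\varphi|^{1/2})^5\big)$.

Let $x(t)$ be the point of height $t$ on the meridian through $p$. Let $y$ have
height $\lambda^3a'$ and angle $\pi-\varphi$ from $p$, where
$\varphi=\lambda^2b>0$. Keep $a,a',b$ bounded. Minimizing geodesics from
$x(\lambda^3a)$ to $y$ approach the equator as $\lambda\to0$. So the distance
between these points is the minimum over small $\xi$ of
$\ell(\lambda^3a,\xi,\varphi)+\ell(\lambda^3a',\xi,\varphi)$, which equals
\[
\pi-\varphi+\frac{\varepsilon\pi}{16}\xi^4+\frac{\lambda^2b}2\xi^2
-\lambda^3(a+a')\xi+O\big((|\xi|+\lambda)^5\big).
\]
The minimum is attained at some $\xi=O(\lambda)$. Hence, uniformly,
\begin{equation}\label{e:cusp}
\rho(x(\lambda^3a),y)=\tfrac12(\pi-\varphi)^2+\pi\lambda^4U(a+a',b)+O(\lambda^5),
\end{equation}
where
\[
U(w,b)=\min_{\eta\in\RR}
\Big(\frac{\varepsilon\pi}{16}\eta^4+\frac b2\eta^2-w\eta\Big).
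\]

\emph{The density.} Let $j=\lfloor2k/3\rfloor+3$, so that $3j\ge2k+7$. The
function $U$ is continuous, and $U(w,0)$ is a nonzero multiple of $|w|^{4/3}$.
So there are a divided difference $L$ of order $j$ and a number $c_1>0$ such
that $|L[a\mapsto U(a+a',b)]|\ge c_1$ whenever $|a'|\le c_1$ and $0<b\le c_1$.

Put $t=\lambda^3$, and let $E_t$ be the set of all $y$ with these values of $a'$
and $b$. It is the product of an interval of length $2c_1\lambda^3$ and a
punctured cap of radius $c_1\lambda^2$ in $S^k$. Its volume is thus comparable
to $\lambda^{2k+3}$. By \eqref{e:cusp}, $|K_t|\ge c\lambda^{4-3j}$ on $E_t$ for
small $\lambda$. Therefore
\[
\int_{E_t}|K_t|\,dV\ge c\lambda^{2k+7-3j}\ge c .
\]
Lemma~\ref{l:test} gives a bounded density with unique mean $p$ and no expansion
of order $\lfloor2k/3\rfloor+3$. Theorem~\ref{t:obstruction} does the same for
order $k+1$. The smaller of these two orders is $j_*(k)+1$, and
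$\omega(p)\ge j_*(k)$ by Theorem~\ref{t:expansion}.
\end{proof}

\begin{remark}
The two terms in $j_*(k)$ come from two kinds of singularity of the distance. At
scale $t$, a kink along a set of codimension $k$ contributes $t^{k+1-j}$ to the
$j$th difference quotient. The cusp \eqref{e:cusp} contributes
$t^{(2k+7)/3-j}$. Theorem~\ref{t:expansion} shows that no singularity arising
from a smooth metric obstructs an integer order that both of these allow.
\end{remark}

\end{document}
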